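# Robust Basis Functions for Least-Squares Monte Carlo in Lipschitz Frameworks: The Gaussian Rate and How to Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares Monte Carlo estimates future capital by regressing simulated cash flows on basis functions. The best payoff-independent choice consists of the singular functions of the valuation operator. We determine how many are needed in nonlinear frameworks whose state is a Lipschitz function of Gaussian shocks and receives a nondegenerate additive shock in each step from the risk horizon to the first cash flow. With $D$ shocks, $\binom{D+n}{n}$ functions approximate capital within $r^{(n+1)/2}$ times the $L^2$ norm of the cash flow, where $r<1$ is explicit in the Lipschitz constants. This is exactly the Gaussian rate. For Lipschitz recursions in $d$ risk factors with purely additive shocks, the worst-case number of functions for an error $\varepsilon$ with $r^{n+1}<\varepsilon^2<r^n$ is of exact order $d^n$, uniformly in the number of time steps. A simulation algorithm attains the rate with $\binom{D+n}{n}$ functions, up to any tolerance and without convexity or mixing assumptions. In contrast, polynomials in the state may need degree at least $c\,d^{1/6}$ to reach a fixed accuracy.

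**Keywords:** least-squares Monte Carlo, basis functions, singular values, curse of dimensionality, economic capital.

## 1 Introduction

To determine its economic capital, a financial institution has to value its positions at a future date $\tau$, the *risk horizon*, in each of many scenarios. Least-squares Monte Carlo (LSM) replaces these valuations by one regression of simulated cash flows on basis functions. The method is only as good as the span of these functions, and models with dozens of risk factors leave little room for trial and error.

Ha and Bauer (2019) treat valuation as a linear operator from payoffs to capital. They show that its left singular functions are *robust*, meaning that they minimize the worst error over all payoffs. In Gaussian models these functions are Hermite polynomials. For other models, they propose using the same polynomials, built from the first two moments of the state. Three questions remain. How many basis functions does a non-Gaussian model need? Can good ones be computed from a scenario generator? And does the moment-based proposal deliver them?

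We answer these questions for *Lipschitz frameworks*. Here the state is a Lipschitz function of Gaussian shocks, and it receives a nondegenerate additive shock in each step between $\tau$ and a date $T>\tau$ before which no payments are made or fixed. The Lipschitz constants determine a number $r<1$, which is a squared autocorrelation in the isotropic linear case. The state may be far from Gaussian, and payoffs need only be square-integrable.

Our first result is that nonlinearity does not slow the approximation. Take the Hermite polynomials of degree at most $n$ in the *shocks*, condition them on the state at $T$, and value the resulting payoffs. These values form a basis with worst-case error at most $r^{(n+1)/2}$, which is the exact Gaussian error (Theorem 3.1). For Lipschitz recursions with purely additive shocks, the number of time steps can be removed from the bound. Gaussian frameworks are then least favorable in high dimensions, up to a constant factor in the number of basis functions (Corollary 3.1). The same holds for diffusions with constant volatility and Lipschitz drift.

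Conditioning on a future state is a sampling problem for which no efficient general method is available. Our second result shows that it need not be solved. A short run of a resampling process gives basis functions with the same error, up to a chosen tolerance, even if the process is far from equilibrium (Theorem 4.1). Their number is polynomial in the total number of shocks for fixed $n$.

Finally, the choice of basis can decide whether LSM suffers from the curse of dimensionality. In a three-step framework with absolute Lipschitz constants, the moment-based basis needs $\exp(c\,d^{1/6})$ functions for a relative error below $1/10$, while polynomially many of ours suffice (Theorem 5.1).

### Related Literature and Organization of the Paper

LSM was popularized by Longstaff and Schwartz (2001) and analyzed for risk estimation by Broadie et al. (2015). Ha and Bauer (2019) express its error through singular values, which are explicit in Gaussian and some other solvable models (Makur and Zheng, 2016). Fernandez-Arjona and Filipović (2022) regress on polynomials in the shocks, and Multerer et al. (2026) learn low-rank conditional expectation operators by kernel methods. We know of no earlier bound that is polynomial in the dimension and uniform over square-integrable payoffs for the nonlinear frameworks considered here.

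The closest mathematical work concerns the heat flow. For one time step, the case $n=0$ of Theorem 3.1 follows from the maximal correlation bound of Klartag and Ordentlich (2024). Like Klartag and Putterman (2023), we differentiate the norm of a conditional expectation along the flow. Milman (2018) uses Lipschitz maps to compare spectra of weighted Laplacians.

Bizeul and Klartag (2026) prove the Gaussian rate of approximation by polynomials in the state for strongly log-concave laws. Chandrasekaran et al. (2026) and Baliga (2026) have related heat-flow arguments under conditions such as bounded posterior covariance. Our use of orthogonality along the flow is similar to theirs, but we impose it on polynomials in the shocks. This removes all convexity assumptions, and Theorem 5.1 shows that polynomials in the state would not do.

Several further tools are borrowed. Trace bounds from hypercontractivity appear in Diaconis and Saloff-Coste (1996) and Milman (2018), and we use a coupling bound of Feldman et al. (2018). The resampling process combines the proposal of Cotter et al. (2013) with balanced rates as in Zanella (2020). The counterexample adapts the spiked tensor model (Richard and Montanari, 2014) and low-degree arguments of Kunisky et al. (2019) and Schramm and Wein (2022).

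Section 2 describes the setting, Section 3 bounds the singular values, and Section 4 gives the algorithm. Section 5 treats diffusions and polynomial bases, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Setting

### 2.1 Simulation Framework

Fix integers $1\le\tau<T$. The state $Y_k\in\mathbb R^d$ starts at a given point and evolves by

$$Y_k=F_k(Y_{k-1},U_k)+\sigma_kZ_k,\qquad k=1,\dots,T. \tag{1}$$

The *shocks* $U_k$ and $Z_k\in\mathbb R^d$ are independent standard Gaussian vectors, and the $U_k$ may be absent. The maps $F_k$ are measurable, and the matrices $\sigma_k$ are invertible for $k>\tau$. Since the coefficients may depend on $k$, (1) can describe real-world dynamics up to $\tau$ and risk-neutral dynamics afterwards. All expectations refer to this combined law, and $\|\cdot\|$ is the $L^2$ norm.

Let $\xi_k$ collect the shocks through step $k$, and let $\eta_k$ be $\xi_k$ without $Z_k$. Write $D$ for the dimension of $\xi_T$. For $k>\tau$, define

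$$\Phi_k(\eta_k)=\sigma_k^{-1}F_k(Y_{k-1},U_k).$$

**Definition 2.1.** *The framework is* Lipschitz *if $\Phi_k$ is $\ell_k$-Lipschitz in the Euclidean norms for $\tau<k\le T$, with $\ell_k>0$. We then set*

$$r=\prod_{k=\tau+1}^T\frac{\ell_k^2}{1+\ell_k^2},\qquad \Lambda=\max_{\tau<k\le T}\sqrt{1+\ell_k^2},$$

*and call $r$ the* persistence. *The framework is* additive *if there are no $U_k$, all $\sigma_k$ are invertible, and $y\mapsto\sigma_k^{-1}F_k(\sigma_{k-1}y)$ is $a_k$-Lipschitz for $k\ge2$, with $a_k>0$. In that case we use the constants $\ell_1=0$ and $\ell_k^2=a_k^2(1+\ell_{k-1}^2)$.*

Euler schemes for diffusions with constant nondegenerate volatility and Lipschitz drift are additive. The shocks $U_k$ accommodate additional noise, such as bounded innovations with state-dependent volatility. Our upper bounds are unaffected by invertible changes of the state variables, so assets may be modeled through their logarithms.

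### 2.2 The Valuation Operator

Let $V\in L^2$ be the total discounted cash flow. We assume that it is a functional of the state path from date $T$ onward. It may involve many payment dates, and the Markov dynamics after $T$ are arbitrary. Put $x(Y_T)=\mathbb E[V\mid Y_T]$, so that $\|x\|\le\|V\|$. Capital at the risk horizon is

$$C=Lx(Y_\tau)=\mathbb E[x(Y_T)\mid Y_\tau],$$

and $L:L^2(Y_T)\to L^2(Y_\tau)$ is the *valuation operator*.

The *error* of a family of basis functions with span $E$ is $\sup_{\|x\|\le1}\operatorname{dist}(Lx,E)$. Let $\omega_{M+1}$ be the infimum of this error over families of $M$ functions. For compact $L$, these numbers are the singular values, and the left singular functions attain them (Ha and Bauer, 2019, Prop. 4.1). The number of robust basis functions needed for error $\varepsilon$ is

$$M(\varepsilon)=\#\{j:\omega_j>\varepsilon\}.$$

The benchmark is the additive framework with $\sigma_k=I$ and $F_k(y)=a_ky$. Here $r$ is the squared correlation between a component of $Y_\tau$ and the same component of $Y_T$. By Proposition 4.3 of Ha and Bauer (2019), the singular values are $r^{n/2}$ for $n\ge 0$, with multiplicities $\binom{d+n-1}{n}$. Hence

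$$M(\varepsilon)=\binom{d+n}{n}\quad\text{for } r^{n+1}\le\varepsilon^2<r^n. \tag{2}$$

## 3 Accuracy of Robust Basis Functions

### 3.1 Comparison with Gaussian Frameworks

Let $H_m$, $m\in\mathbb N_0^D$, be the orthonormal Hermite polynomials in $\xi_T$. Let $\Pi_n$ be the projection onto those of degree $|m|\le n$. The analysis rests on the following inequality.

**Proposition 3.1.** *In a Lipschitz framework, for all $n\ge0$ and $x\in L^2(Y_T)$,*

$$\|Lx\|^2\le r^{n+1}\|x\|^2+(1-r^{n+1})\,\|\Pi_n x(Y_T)\|^2.$$

The reason is as follows. A payoff orthogonal to low-degree polynomials in the shocks has a value process with the same property, so its value is sensitive to the shocks. Shocks act only through the state, so the value must be sensitive to the state. It therefore accumulates variance quickly, and little of the payoff's variance is present at the risk horizon.

**Theorem 3.1.** *In a Lipschitz framework, the $M=\binom{D+n}{n}$ functions*

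$$e_m(Y_\tau)=\mathbb E\big[\,\mathbb E[H_m(\xi_T)\mid Y_T]\,\big|\,Y_\tau\big],\qquad |m|\le n, \tag{3}$$

*have error at most $r^{(n+1)/2}$. In particular, $L$ is compact, and each $\omega_j$ is at most the $j$-th singular value of the Gaussian benchmark with $D$ factors and persistence $r$.*

The error bound cannot be improved. Fix $T$ and $n$ and take the benchmark, where $D=Td$. For large $d$ we have $M<\binom{d+n+1}{n+1}$, so by (2) no family of $M$ functions does better.

### 3.2 Dependence on the Number of Risk Factors

The number of shocks grows when the time grid is refined. In additive frameworks, it can be replaced by the number of risk factors.

**Theorem 3.2.** *In an additive framework, for all $n\ge1$, $M\ge0$ and $t\in(r,1)$,*

$$\omega_{M+1}^2\le\Big(\frac rt\Big)^{n+1}+\frac1{M+1}\left(\frac{10\,(1+d/n)}{1-t}\right)^n. \tag{4}$$

**Corollary 3.1.** *Let $n\ge0$ and $r^{n+1}<\varepsilon^2<r^n$. There is a constant $c(r,\varepsilon)$ such that, for every $d$,*

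$$\binom{d+n}{n}\le\sup M(\varepsilon)\le c(r,\varepsilon)\,d^n.$$

*The supremum is over all additive frameworks with $d$ risk factors, persistence $r$ and any number of steps.*

Thus the worst case over all nonlinear dynamics has the same integer exponents as (2), and these exponents jump at the same accuracies.

## 4 Computation of Basis Functions

### 4.1 A Resampling Algorithm

The inner expectation in (3) averages over all scenarios that end in a given state. Their distribution may have many well-separated modes. We replace this average by a local one.

Normalize $\sigma_T=I$, write $\Phi=\Phi_T$, and let $\phi$ be the standard normal density on $\mathbb R^d$. For a tolerance $\delta\in(0,1)$, put

$$s=\frac1{3D\Lambda},\qquad \bar s=\sqrt{1-s^2},\qquad \Theta=\frac{2\Lambda^2}{s^2\delta^4},\qquad R=\lceil\delta^{-4}\rceil.$$

The *resampling process* is the continuous-time jump process on pairs $(\eta,y)$ that keeps $y$ fixed and moves $\eta$ at the rates

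$$J_y(\eta,d\eta')=\frac12\left(1+\frac{\phi(y-\Phi(\eta'))}{\phi(y-\Phi(\eta))}\right)N(\bar s\eta,s^2I)(d\eta'). \tag{5}$$

**Algorithm 4.1.** *Given an outer scenario $\xi_\tau$, do the following independently for $i=1,\dots,R$:*

- *Continue the scenario to date $T$, obtaining $(\eta_T,Y_T)$.*
- *Run the resampling process from this pair for an independent exponential time with mean $\Theta$, ending at $(\eta^*,Y_T)$.*
- *Record the shock vector $\Xi_i=(\eta^*,\,Y_T-\Phi(\eta^*))$.*

*Return $\hat e_m=R^{-1}\sum_{i}H_m(\Xi_i)$ for $|m|\le n$.*

These regressors depend on the outer scenario and on auxiliary randomness. They use only the scenario generator, so the same values serve for every portfolio.

**Theorem 4.1.** *In a Lipschitz framework, for every $x\in L^2(Y_T)$ there are deterministic coefficients $c_m$ such that*

$$\Big\|Lx(Y_\tau)-\sum_{|m|\le n}c_m\hat e_m\Big\|\le\big(r^{(n+1)/2}+5\delta\big)\|x\|.$$

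*Algorithm 4.1 can be carried out exactly with an expected number of at most $R(1+2\Theta)=O(D^2\Lambda^4\delta^{-8})$ evaluations of $\Phi$ per outer scenario.*

The proof does not require the process to mix. Running it for a time of order $\Theta$ makes the expected output vary slowly among scenarios with the same terminal state, and Proposition 3.1 is stable under such variation.

### 4.2 Convergence of the LSM Algorithm

Generate $N$ independent outer scenarios. For each, compute the $M=\binom{D+n}{n}$ regressors $\hat e_m$, and compute one cash flow $V_i$ from an independent continuation. Let $\widehat C_i$ be the least-squares fitted values and $C_i$ the exact capital values. Put $\Delta^2=N^{-1}\sum_i(\widehat C_i-C_i)^2$.

**Corollary 4.1.** *In a Lipschitz framework, for every $A\ge0$,*

$$\mathbb E\Delta^2\le\big(r^{(n+1)/2}+5\delta\big)^2\|V\|^2+\frac{AM}{N}+\mathbb E\big(\operatorname{Var}(V\mid Y_\tau)-A\big)_+.$$

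*The empirical Expected Shortfalls at level $\alpha\in(0,1)$ of $(-\widehat C_i)$ and $(-C_i)$ differ by at most $\Delta/\sqrt{1-\alpha}$.*

If the conditional variance is bounded, the last term vanishes for a suitable $A$. For fixed accuracy, $r$, $\Lambda$ and bounds on these moments, the whole procedure then has cost polynomial in $D$.

## 5 Applications

### 5.1 Diffusions with Nonlinear Drift

Let $0<\tau<T$ now be real times, and let

$$dY_t=b(t,Y_t)\,dt+\sigma\,dW_t$$

start from a given point, with $\sigma$ invertible. Assume that $b$ is measurable, that $b(t,0)$ is bounded, and that $b(t,\cdot)$ is Lipschitz uniformly in $t$. Let $\kappa\in\mathbb R$ satisfy

$$\big\langle\sigma^{-1}(b(t,y)-b(t,y')),\,\sigma^{-1}(y-y')\big\rangle\le\kappa\,|\sigma^{-1}(y-y')|^2$$

for all $t,y,y'$.

**Corollary 5.1.** *For this diffusion, (4) and the upper bound of Corollary 3.1 hold with*

$$r=\frac{1-e^{-2\kappa\tau}}{1-e^{-2\kappa T}},$$

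*read as $\tau/T$ if $\kappa=0$. The drift $b(t,y)=\kappa y$ attains the lower bound of Corollary 3.1.*

For example, take a one-year horizon, guarantees determined by the path from year ten onward, and any mean-reverting drift with $\kappa=0$. Then $r=0.1$, and an error of $2\%$ requires at most $O(d^3)$ robust basis functions.

### 5.2 Comparison to Polynomial Basis Functions

The *moment-based basis* of Ha and Bauer (2019, Sec. 4.4) consists of products of Hermite polynomials in the canonical coordinates of $Y_\tau$. They are selected in decreasing order of $\prod_i\lambda_i^{m_i/2}$, where the $\lambda_i$ are the squared canonical correlations between $Y_\tau$ and the later states.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large cube $d=q^3$, there are an additive framework with $\tau=2$, $T=3$, $a_2=43$, $a_3=1$, and a nonconstant convex $1$-Lipschitz payoff $x$, such that*

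$$\|Lx-P\|\ge\tfrac1{10}\|x\|$$

*for every polynomial $P$ in $Y_\tau$ of degree at most $c\,d^{1/6}$. The moment-based basis, computed from exact moments, needs at least $\exp(c\,d^{1/6})$ functions for an error below $1/10$.*

In this framework, $D=3d$ and $r$ is an absolute constant. Algorithm 4.1 therefore reaches any fixed accuracy at cost polynomial in $d$. The payoff is a best-of contract on a continuum of baskets, and the separation is asymptotic, with large constants.

## 6 Conclusion

In Lipschitz frameworks, payoff-independent basis functions achieve the Gaussian rate of approximation and can be computed by simulation. Polynomials in the state may fail to do so by a superpolynomial margin.

The results have limits. They do not cover running maxima or averages carried in the state, which lack their own additive noise, or general stochastic volatility. The step-independent count in Theorem 3.2 is not constructive, since Algorithm 4.1 uses all $D$ shocks. We have not optimized the algorithm's constants or tested it numerically. It also remains open whether, for additive frameworks, the comparison in Theorem 3.1 holds exactly with $d$ in place of $D$.

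## Appendix

## A Proofs and Technical Material

We use three standard facts about a function $w$ of a standard Gaussian vector.

- **(G1)** If $w$ is Lipschitz, then $(n+1)\|w-\Pi_nw\|^2\le\|\nabla w\|^2$. This follows from the Hermite expansion. The case $n=0$ is the Poincaré inequality.
- **(G2)** For $0<\beta\le1$, we have $\|\Pi_nw\|^2\le\beta^{-n}\|w\|_{L^{1+\beta}}^2$. This follows from hypercontractivity (Nelson, 1973).
- **(G3)** If $w$ is $\ell$-Lipschitz, then $\mathbb E\,e^{w-\mathbb Ew}\le e^{\ell^2/2}$.

Replacing $Y_k$ by $\sigma_k^{-1}Y_k$, we assume that $Y_k=\Phi_k(\eta_k)+Z_k$ for $k>\tau$.

### A.1 The Comparison Inequality

We allow payoffs that also depend on the shocks, because Theorem 4.1 requires this.

**Lemma A.1.** *Let $\eta$ and $Z$ be independent standard Gaussian vectors. Let $\Phi$ be $\ell$-Lipschitz with $\ell>0$, and put $Y=\Phi(\eta)+Z$ and $w=g(\eta,Y)$. Suppose that $g$ is bounded, measurable, Lipschitz in $\eta$ uniformly in $y$, and differentiable in $\eta$ wherever $\Phi$ is. If*

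$$\theta\ge\|\Pi_nw\|^2+2\|w\|\,\|\nabla_\eta g(\eta,Y)\|,$$

*then*

$$\|\mathbb E[w\mid\eta]\|^2-\theta\le\Big(\frac{\ell^2}{1+\ell^2}\Big)^{n+1}\big(\|w\|^2-\theta\big).$$

*Proof.* Write $Z=B_1$ for a Brownian motion $B$ independent of $\eta$. Put

$$u_t(\eta,v)=\mathbb E\,g(\eta,v+\sqrt{1-t}\,Z),\qquad w_t=u_t(\eta,\Phi(\eta)+B_t).$$

Then $(w_t)$ is the martingale of conditional expectations of $w$, with $w_0=\mathbb E[w\mid\eta]$ and $w_1=w$. The function $h(t)=\|w_t\|^2$ is continuous on $[0,1]$. By Itô's formula, it is absolutely continuous with $h'(t)=\|\nabla_vu_t\|^2$.

Fix $0<t<1$. The variable $w_t$ is a Lipschitz function of the standard Gaussian vector $(\eta,B_t/\sqrt t)$. Its gradient is almost everywhere equal to

$$(\nabla_\eta u_t,\,0)+\big((D\Phi)^\top\nabla_vu_t,\ \sqrt t\,\nabla_vu_t\big).$$

Put $\delta_0=\|\nabla_\eta g(\eta,Y)\|$. Jensen's inequality gives $\|\nabla_\eta u_t\|\le\delta_0$. Hence

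$$\|\nabla w_t\|\le\delta_0+\sqrt{(\ell^2+t)h'(t)}.$$

Let $P$ be a polynomial of degree at most $n$ in $(\eta,B_t)$. Then $\mathbb E[w_tP]=\mathbb E\big[w\,\mathbb E[P\mid\eta,Z]\big]$. The inner expectation is a polynomial of degree at most $n$ in $(\eta,Z)$, with norm at most $\|P\|$. So the projection of $w_t$ onto such $P$ has norm at most $\|\Pi_nw\|$.

Define $A\ge 0$ by $A^2=(n+1)(h(t)-\|\Pi_nw\|^2)_+$. By (G1), $A\le\|\nabla w_t\|$. Since also $A\le\sqrt{n+1}\,\|w\|$,

$$(\ell^2+t)h'(t)\ge(A-\delta_0)_+^2\ge A^2-2A\delta_0\ge(n+1)(h(t)-\theta).$$

Thus $(h(t)-\theta)/(\ell^2+t)^{n+1}$ is nondecreasing. Comparing $t=0$ with $t=1$ proves the claim. ∎

**Lemma A.2.** *In a Lipschitz framework, let $w=g(\eta_T,Y_T)$, where $g$ is bounded, measurable, and continuously differentiable in $\eta$ with bounded gradient. Then*

$$\|\mathbb E[w\mid\xi_\tau]\|^2\le r^{n+1}\|w\|^2+(1-r^{n+1})\,\theta,\qquad \theta=\|\Pi_nw\|^2+2\Lambda\|w\|\,\|\nabla_\eta g\|.$$

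*Proof.* Put $w_k=\mathbb E[w\mid\xi_k]$. Then $\|w_k\|\le\|w\|$. Conditioning on $\xi_k$ commutes with $\Pi_n$, so $\|\Pi_nw_k\|\le\|\Pi_nw\|$.

For $\tau<k<T$, write $\eta_T=(\eta_k,Z_k,\zeta)$. By (1), $Y_T=\Psi(Y_k,\zeta,Z_T)$ for a measurable map $\Psi$. Hence $w_k=g_k(\eta_k,Y_k)$, where

$$g_k(\eta,y)=\mathbb E\,g\big((\eta,\,y-\Phi_k(\eta),\,\zeta),\ \Psi(y,\zeta,Z_T)\big).$$

The map $\eta\mapsto(\eta,y-\Phi_k(\eta))$ is $\Lambda$-Lipschitz, and $\Psi$ does not involve $\eta$. By dominated convergence, $g_k$ satisfies the hypotheses of Lemma A.1. Jensen's inequality gives $\|\nabla_\eta g_k(\eta_k,Y_k)\|\le\Lambda\|\nabla_\eta g\|$. The same statements hold for $g_T=g$.

Since $\|w_{k-1}\|\le\|\mathbb E[w_k\mid\eta_k]\|$, Lemma A.1 yields

$$\|w_{k-1}\|^2-\theta\le\Big(\frac{\ell_k^2}{1+\ell_k^2}\Big)^{n+1}(\|w_k\|^2-\theta),\qquad\tau<k\le T.$$

Iterating completes the proof. ∎

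*Proof of Proposition 3.1.* For bounded $x$, apply Lemma A.2 with $g(\eta,y)=x(y)$. The general case follows by density. ∎

*Proof of Theorem 3.1.* Let $x_1$ be the projection of $x$ onto the span of the functions $\mathbb E[H_m\mid Y_T]$, $|m|\le n$, and put $x_2=x-x_1$. Then $Lx_1$ lies in the span of the $e_m$. Moreover,

$$\mathbb E[x_2(Y_T)H_m]=\mathbb E\big[x_2(Y_T)\,\mathbb E[H_m\mid Y_T]\big]=0,\qquad |m|\le n.$$

Proposition 3.1 gives $\|Lx_2\|\le r^{(n+1)/2}\|x\|$. In particular, $L$ is a norm limit of finite-rank operators. The comparison of singular values follows from (2) with $D$ in place of $d$. ∎

### A.2 Removing the Number of Steps

*Proof of Theorem 3.2.*

**Step 1: Normalization.** Rescale the state in each step so that

$$Y_k=F_k(Y_{k-1})+\sqrt{h_k}\,Z_k,$$

where $F_k$ is $1$-Lipschitz for $k\ge2$ and $\sum_kh_k=1$. This amounts to choosing $h_k=h_{k-1}/a_k^2$. With $t_k=h_1+\dots+h_k$, the recursion for $\ell_k$ gives $\ell_k^2=t_{k-1}/h_k$. Hence $r=t_\tau$, and $Y_k$ is a $\sqrt{t_k}$-Lipschitz function of $\xi_k$.

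We may split a step into two, using the identity as the second map. This changes neither $r$ nor the law of $(Y_\tau,Y_T)$. So assume that $t=t_i$ for some $\tau<i<T$.

Define $Sx=\Pi_n\mathbb E[x(Y_T)\mid\xi_i]$. Proposition 3.1, applied between the dates $\tau$ and $i$, gives

$$\|Lx\|^2\le(r/t)^{n+1}\|x\|^2+\|Sx\|^2.$$

Restricting $x$ to the orthogonal complement of the first $M$ right singular functions of $S$, we obtain

$$\omega_{M+1}^2\le(r/t)^{n+1}+\frac{\|S\|_{\rm HS}^2}{M+1}. \tag{6}$$

It remains to bound the Hilbert–Schmidt norm.

**Step 2: Hypercontractivity.** Let $f(y\mid v)$ be the density of $Y_T$ given $Y_i=v$, and let $f(y)$ be the density of $Y_T$. The likelihood ratio $\rho_y=f(y\mid Y_i)/f(y)$ is a function of $\xi_i$ with mean one. For Hermite polynomials in $\xi_i$, we have $S^*H_m(y)=\mathbb E[H_m\rho_y]$. Therefore

$$\|S\|_{\rm HS}^2=\int\|\Pi_n\rho_y\|^2f(y)\,dy.$$

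Fix $\beta\in(0,1]$ and put $p=1+2\beta$. Since $\mathbb E\rho_y^{1+\beta}\ge1$, the Cauchy–Schwarz inequality gives

$$\|\rho_y\|_{L^{1+\beta}}^2\le(\mathbb E\rho_y^{1+\beta})^2\le\mathbb E\rho_y^p.$$

Let $Y_i'$ be an independent copy of $Y_i$. By (G2) and the convexity of $u\mapsto u^{1-p}$,

$$\|S\|_{\rm HS}^2\le\beta^{-n}\,\mathbb E\int f(y\mid Y_i)^p\,f(y\mid Y_i')^{1-p}\,dy. \tag{7}$$

**Step 3: Coupling.** We use the following bound of Feldman et al. (2018), and include its proof:

$$\int f(y\mid v)^pf(y\mid v')^{1-p}\,dy\le\exp\Big(\frac{p(p-1)|v-v'|^2}{2(1-t)}\Big). \tag{8}$$

Run $Y$ from $v$, and run a second copy $Y'$ from $v'$ with inputs $\sqrt{h_k}Z_k+u_k$ for $k>i$. The shift $u_k$ points along $F_k(Y_{k-1})-F_k(Y'_{k-1})$. Its length is the smaller of the length of that vector and $|v-v'|h_k/(1-t)$. The maps are contractions and $\sum_{k>i}h_k=1-t$, so $Y'_T=Y_T$.

Each $u_k$ is a function of the earlier inputs. Consider the likelihood ratio of the shifted inputs with respect to unshifted ones. Conditioning step by step shows that its $p$-th moment under the unshifted law is at most

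$$\prod_{k>i}\exp\Big(\frac{p(p-1)\sup|u_k|^2}{2h_k}\Big),$$

which is at most the right side of (8). The recursion from $v'$ sends the two input laws to $f(\cdot\mid v)$ and $f(\cdot\mid v')$, respectively. Jensen's inequality now gives (8).

**Step 4: Choice of $\beta$.** Put $\lambda=p(p-1)/(1-t)$, and let $G$ be an independent standard Gaussian vector in $\mathbb R^d$. Applying (G3) to both copies gives, for $2\lambda t<1$,

$$\mathbb E\,e^{\lambda|Y_i-Y_i'|^2/2}=\mathbb E\,e^{\sqrt\lambda\,\langle G,\,Y_i-Y_i'\rangle}\le\mathbb E\,e^{\lambda t|G|^2}=(1-2\lambda t)^{-d/2}.$$

Choose $\beta=(1-t)n/(6(n+d))$. Then $p\le4/3$ and $2\lambda t\le n/(n+d)$. The last display is thus at most $(1+n/d)^{d/2}\le e^{n/2}$. By (7) and (8),

$$\|S\|_{\rm HS}^2\le\Big(\frac{6\sqrt e\,(1+d/n)}{1-t}\Big)^n.$$

Since $6\sqrt e<10$, (6) gives (4). ∎

*Proof of Corollary 3.1.* The lower bound is (2). For $n=0$, Theorem 3.1 gives $M(\varepsilon)=1$. For $n\ge1$, choose $t\in(r,1)$ with $(r/t)^{n+1}=(r^{n+1}+\varepsilon^2)/2$. Then (4) gives

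$$M(\varepsilon)\le\frac{2}{\varepsilon^2-r^{n+1}}\Big(\frac{10(1+d/n)}{1-t}\Big)^n\le c(r,\varepsilon)\,d^n.\qquad∎$$

### A.3 The Resampling Algorithm

Write $(\eta,Y)=(\eta_T,Y_T)$, and let $\pi$ be its law. The map $(\eta,y)\mapsto(\eta,y-\Phi(\eta))$ identifies $L^2(\pi)$ with $L^2(\xi_T)$. Let $\eta'=\bar s\eta+s\zeta$, with $\zeta$ an independent standard Gaussian vector, and define

$$\mathcal E(w)=\tfrac12\,\mathbb E\big(w(\eta',Y)-w(\eta,Y)\big)^2.$$

Let $Kw$ be the expected value of $w$ after running the resampling process for an exponential time with mean $\Theta$.

**Lemma A.3.** *The resampling process does not explode and is reversible with respect to $\pi$. Started from $\pi$, it can be simulated for the exponential time with at most $1+2\Theta$ expected evaluations of $\Phi$. The operator $K$ is self-adjoint and nonnegative, and it fixes all functions of $Y$. For $v\in L^2(\pi)$,*

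$$\|K^{1/2}v\|^2+\Theta\,\mathcal E(K^{1/2}v)\le\|v\|^2. \tag{9}$$

*Proof.* Put $z=y-\Phi(\eta)$. The ratio in (5) is at most $\exp(\Lambda|z||\eta'-\eta|)$. So $J_y(\eta,\cdot)$ is dominated by

$$\exp\Big(\frac{|z|^2}{4D}+D\Lambda^2|\eta'-\eta|^2\Big)\,N(\bar s\eta,s^2I)(d\eta'). \tag{10}$$

As $D\Lambda^2s^2<1/2$, this is an explicit finite multiple of a Gaussian law. We can therefore simulate the process by thinning proposals from (10), at one evaluation of $\Phi$ each.

The pair $(\eta,\eta')$ is exchangeable. Hence $\pi(d\eta,dy)J_y(\eta,d\eta')$ is the symmetrization in $(\eta,\eta')$ of the law of $(\eta,\eta',Y)$, and it is a symmetric probability measure. Expanding in the number of jumps shows that the process killed at explosion is $\pi$-symmetric. Started from $\pi$, its law is thus dominated by $\pi$ at all times, and the expected number of jumps by time $u$ is at most $u$. This excludes explosion and shows that $\pi$ is invariant.

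Under $\pi$, the vector $z$ is standard Gaussian and independent of $\eta'-\eta\sim N(0,2(1-\bar s)I)$. Also $4D\Lambda^2(1-\bar s)\le4D\Lambda^2s^2\le1/(2D)$. The mean mass of (10) is consequently at most $(1-1/(2D))^{-D/2}\le\sqrt2$. This proves the cost bound.

Write the semigroup as $e^{-u\mathcal A}$, with $\mathcal A\ge0$ self-adjoint. Then $K=(I+\Theta\mathcal A)^{-1}$. It fixes functions of $Y$ because the process does not move $Y$. For $w=K^{1/2}v$, the spectral theorem gives

$$\|w\|^2+\Theta\|\mathcal A^{1/2}w\|^2=\|v\|^2.$$

For the stationary process $(X_u)$, we have

$$\|\mathcal A^{1/2}w\|^2=\lim_{u\downarrow0}\frac1{2u}\,\mathbb E\big(w(X_u)-w(X_0)\big)^2.$$

Keeping only paths with exactly one jump and using Fatou's lemma shows that this limit is at least $\mathcal E(w)$. This proves (9). ∎

*Proof of Theorem 4.1.* The cost bound follows from Lemma A.3. For the error bound, assume $\|x\|\le1$ and write $x$ for $x(Y)$.

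**Step 1: Choice of coefficients.** Let $P=\sum_{|m|\le n}c_mH_m$ minimize

$$\|x-K^{1/2}P\|^2+\delta^2\|P\|^2.$$

Put $v=x-K^{1/2}P$ and $w=K^{1/2}v$. Since $K^{1/2}x=x$, we have $w=x-KP$. Comparison with $P=0$ gives $\|v\|\le1$ and $\|P\|\le1/\delta$. The first-order condition is $\Pi_nw=\delta^2P$. Together with (9), this yields

$$\|w\|\le1,\qquad\mathcal E(w)\le1/\Theta,\qquad\|\Pi_nw\|\le\delta. \tag{11}$$

**Step 2: The remainder has small capital.** We claim that every $w$ with $\|w\|\le1$ and $\mathcal E(w)\le1/\Theta$ satisfies

$$\|\mathbb E[w\mid\xi_\tau]\|\le r^{(n+1)/2}+\|\Pi_nw\|+3\delta. \tag{12}$$

Truncation increases neither $\|w\|$ nor $\mathcal E(w)$, so we may assume that $w$ is bounded.

Put $g(\eta,y)=\mathbb E\,w(\bar s\eta+s\zeta,y)$, where the expectation is over $\zeta$. This function satisfies the hypotheses of Lemma A.2, and

$$\nabla_\eta g(\eta,y)=\frac{\bar s}{s}\,\mathbb E\big[(w(\bar s\eta+s\zeta,y)-w(\eta,y))\,\zeta\big].$$

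Let $\epsilon_0=\sqrt{2/\Theta}=s\delta^2/\Lambda$, which is at most $\delta/3$. Jensen's inequality gives $\|g-w\|\le\epsilon_0$, and Bessel's inequality gives $\|\nabla_\eta g\|\le\epsilon_0/s=\delta^2/\Lambda$. By Lemma A.2,

$$\|\mathbb E[g\mid\xi_\tau]\|^2\le r^{n+1}(1+\epsilon_0)^2+(\|\Pi_nw\|+\epsilon_0)^2+4\delta^2.$$

Taking square roots and adding $\|g-w\|$ proves (12).

**Step 3: Sampling error.** By (11) and (12),

$$\|Lx-\mathbb E[KP\mid\xi_\tau]\|\le r^{(n+1)/2}+4\delta.$$

Now $\sum_mc_m\hat e_m=R^{-1}\sum_iP(\Xi_i)$. Given $\xi_\tau$, the summands are independent with mean $\mathbb E[KP\mid\xi_\tau]$. By stationarity, each $\Xi_i$ is unconditionally standard Gaussian. The mean square deviation of the average from its conditional mean is therefore at most $\|P\|^2/R\le\delta^2$. The triangle inequality finishes the proof. ∎

*Proof of Corollary 4.1.* Condition on the outer scenarios and the regressors. The errors $V_i-C_i$ are then independent and centered, with variances $s_i^2=\operatorname{Var}(V\mid Y_\tau^{(i)})$. Let $Q$ be the projection onto the span of the regressors in $\mathbb R^N$. The conditional mean of $N\Delta^2$ is

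$$|(I-Q)(C_i)_{i\le N}|^2+\sum_iQ_{ii}s_i^2.$$

To bound the first term, insert the coefficients from Theorem 4.1. The second is at most $AM+\sum_i(s_i^2-A)_+$, because $0\le Q_{ii}\le1$ and $\operatorname{tr}Q\le M$. Taking expectations gives the first claim.

Expected Shortfall is the maximum of weighted means over weights in $[0,1/(1-\alpha)]$ with mean one. Such weights have mean square at most $1/(1-\alpha)$. The second claim follows by the Cauchy–Schwarz inequality. ∎

### A.4 Applications

*Proof of Corollary 5.1.* Assume $\sigma=I$. For a step size $h$ dividing $T$, consider the Euler scheme with

$$F_k(y)=y+\int_{(k-1)h}^{kh}b(t,y)\,dt$$

and risk horizon $\lfloor\tau/h\rfloor$. If $b_0$ is a Lipschitz constant of the drift, the scheme is additive with $a_k^2=a^2=1+2\kappa h+b_0^2h^2$ for small $h$. Its persistence is

$$\frac{1-a^{-2\lfloor\tau/h\rfloor}}{1-a^{-2T/h}},$$

interpreted by continuity if $a=1$. This converges to the stated $r$ as $h\to0$. The pair of states at the two dates converges in law to $(Y_\tau,Y_T)$.

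It remains to see that $\omega_j$ is lower semicontinuous under this convergence. By the min-max principle and density, $\omega_j$ is the supremum of the smallest singular value of

$$G_1^{-1/2}\,\mathbb E[u(Y_\tau)v(Y_T)^\top]\,G_2^{-1/2}.$$

Here $u$ and $v$ range over bounded continuous $\mathbb R^j$-valued functions whose Gram matrices $G_1$ and $G_2$ are nonsingular. For fixed $u$ and $v$, this matrix is continuous under convergence in law. So (4) passes to the limit, and the upper bound of Corollary 3.1 follows as before. The linear drift gives the benchmark (2). ∎

*Proof of Theorem 5.1.*

**Step 1: The framework.** Identify $\mathbb R^d$ with $(\mathbb R^q)^{\otimes3}$. Let $z_0$ be the first coordinate of $z\in\mathbb R^d$, and let $z'\in\mathbb R^q$ consist of the next $q$ coordinates. Put

$$\chi=\max(-1,\min(z_0,1)),\qquad u=\frac{z'}{\max(|z'|,\sqrt q/2)},\qquad F(z)=(6\sqrt q+\chi)\,u^{\otimes3}.$$

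The map $u$ is $(2/\sqrt q)$-Lipschitz and $|u|\le1$. So $F$ has Lipschitz constant at most $1+7\sqrt q\cdot6/\sqrt q=43$. Define

$$Y_1=Z_1,\qquad Y_2=F(Y_1)+Z_2,\qquad Y_3=Y_2+Z_3.$$

From now on, $\chi$, $u$ and $F$ are evaluated at $Z_1$.

**Step 2: The payoff.** Let $|y|_*=\max_{|v|=1}\langle y,v^{\otimes3}\rangle$, which is convex and $1$-Lipschitz. For a unit vector $v$ and a standard Gaussian $G\in\mathbb R^d$, put

$$\psi(\lambda)=\mathbb E\,|\lambda v^{\otimes3}+\sqrt2\,G|_*.$$

By rotation invariance, $\psi$ does not depend on $v$. It is convex and $1$-Lipschitz, and $\psi(\lambda)\ge\lambda$.

For unit vectors, $|v^{\otimes3}-\tilde v^{\otimes3}|^2\le3|v-\tilde v|^2$. The Sudakov–Fernique inequality, which orders expected maxima of centered Gaussian processes by the variances of their increments, gives $\psi(0)\le\sqrt{6q}<2.5\sqrt q$. By convexity, $\psi$ has slope at least $1/2$ on $[5\sqrt q,\infty)$.

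Let $x(y)=|y|_*-\psi(6\sqrt q)$. Given $Z_1$, the variance of $x(Y_3)$ is at most $2$ by (G1). On the event $|z'|\ge\sqrt q/2$, its conditional mean is

$$\psi(6\sqrt q+\chi)-\psi(6\sqrt q).$$

This has absolute value at most $1$, and its product with $\chi$ is at least $\chi^2/2$. The complementary event has probability exponentially small in $q$, and the conditional mean is at most $6\sqrt q$ in absolute value there. Since $\mathbb E\chi^2>0.51$, for large $q$ we obtain

$$\|x\|\le2,\qquad \mathbb E[\chi\,Lx(Y_2)]=\mathbb E[\chi\,x(Y_3)]\ge\tfrac14. \tag{13}$$

**Step 3: Polynomials are almost uncorrelated with $\chi$.** Let $(\tilde F,\tilde u)$ be an independent copy of $(F,u)$. We have $|\langle u,\tilde u\rangle|\le2|\langle z',\tilde u\rangle|/\sqrt q$, and a standard normal variable has $3j$-th absolute moment at most $(3j)^{3j/2}$. Hence the squared Euclidean norms of the tensors $\mathbb EF^{\otimes j}$ and $\mathbb E[\chi F^{\otimes j}]$ are both at most

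$$\mathbb E|\langle F,\tilde F\rangle|^j\le(49q)^j(12j/q)^{3j/2}\le\mu_j^2,\qquad \mu_j=(46\,j^{3/4}q^{-1/4})^j.$$

Let $P$ have degree at most $k$. Its Hermite expansion gives $\|\nabla^jP(Z_2)\|\le k^{j/2}\|P(Z_2)\|$, with the Euclidean norm on tensors. Using $j!\ge(j/e)^j$, we find

$$\sum_{j=1}^k\frac{\mu_jk^{j/2}}{j!}\le\sum_{j\ge1}\big(126\,k^{1/2}q^{-1/4}\big)^j\le\frac1{100}$$

for $k=\lfloor c_0\sqrt q\rfloor$, where $c_0$ is a small absolute constant.

Expand $P(Y_2)=P(Z_2+F)$ in its finite Taylor series around $Z_2$. Since $\mathbb E\chi=0$, the preceding bounds give

$$\big\|\mathbb E[P(Y_2)\mid Z_2]-P(Z_2)\big\|\le\tfrac1{100}\|P(Z_2)\|,\qquad |\mathbb E[\chi P(Y_2)]|\le\tfrac1{100}\|P(Z_2)\|.$$

The first inequality implies $\|P(Y_2)\|\ge\frac{99}{100}\|P(Z_2)\|$. Thus $|\mathbb E[\chi P(Y_2)]|\le\|P(Y_2)\|/99$.

Let $P$ be the best approximation of $Lx$ of degree at most $k$, so that $\|P(Y_2)\|\le2$. By (13),

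$$\|Lx-P\|\ge\mathbb E[\chi\,(Lx-P)(Y_2)]\ge\tfrac14-\tfrac2{99}>\tfrac15\ge\tfrac1{10}\|x\|.$$

Since $\sqrt q=d^{1/6}$, this proves the first claim.

**Step 4: The moment-based basis.** Let $\Sigma=\operatorname{Cov}(Y_2)$. By (G1), $I\preceq\Sigma\preceq1850\,I$. The $\lambda_i$ are the eigenvalues of $\Sigma(\Sigma+I)^{-1}$, so they lie in $[1/2,r]$, where $r=1850/1851$.

For an error below $1/10$, the basis must contain a function of degree greater than $k$. The selection weight of such a function is less than $r^{k/2}$. Every function of degree at most $j=\lfloor k\log(1/r)/\log2\rfloor$ has weight at least $2^{-j/2}\ge r^{k/2}$ and is selected earlier. The basis therefore has at least $\binom{d+j}{j}\ge2^j$ elements. Choosing $c$ small enough proves the second claim. ∎
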